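\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{\bf Layer Clustering under Unknown Pair Effects\\ in Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
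\maketitle

\begin{abstract}
Sparsity correction for multi-layer networks removes one unknown scale per layer. In trade data, every pair of nodes has its own scale as well. We ask what these pair effects cost in a Poisson mixture block model with fixed numbers of layer groups and communities. The effects are unknown and unstructured. They do not depend on the communities, and no node carries a fixed share of the edges. For $N$ nodes, $o(N)$ layers, bounded average degree and communities of equal degree, we show that an exhaustive-search estimator recovers the layer groups above the Kesten--Stigum bound of the model \emph{without} pair effects, whatever the effects are. On an event of high probability, the error for each layer is exponentially small in its expected number of edges. This includes cases in which no community can be recovered. For symmetric two-block layers the bound is sharp, so constant pair effects are least favourable. In the same models, below a spectral threshold, the effective sample size falls from the number of edges to the number of repeated edges. We also give a polynomial-time method for denser networks.
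\end{abstract}

\section{Introduction}

A multi-layer network records several relations on one set of nodes, and its layers often fall into a few groups with a common connection pattern. The strata model of Stanley et al.\ (2016) and the mixture multi-layer stochastic block model of Jing et al.\ (2021) describe this situation. Wang, Li and Zhang (2026) observed that layers with the same pattern can differ greatly in density. Their model, SH-MMSBM, gives layer $l$ a scale $\rho_l$. Their method, HINTS, cancels this scale in a low-rank embedding of the layers.

Their application points to a second scale. Its layers are products and its nodes are economies. An edge is drawn when the share of a product in the trade of a pair exceeds its share in world trade, a version of the index of Balassa (1965). This rule divides by the total of the pair as well as by the total of the product. The reason is clear: distance, size and trade agreements affect all the trade between two economies. SH-MMSBM has a parameter for the product total but none for the pair total.

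We therefore multiply the intensity of every pair $\{i,j\}$ by an unknown number $w_{ij}$, common to all layers, and ask whether the layers can still be clustered. A sparse network has $O(N)$ edges, against $\binom N2$ new parameters. The expected layers can have full rank, and their leading eigenvectors can reflect $w$ alone. If $w$ breaks the nodes into many disconnected regions, the communities cannot be aligned across regions. One might expect some choices of $w$ to make layer clustering much harder. We show that, in two-block models, none of them raises the threshold.

Earlier guarantees for clustering sparse layers rely on low-rank expected layers. Those of Jing et al.\ (2021), Lyu, Li and Xia (2023), Pensky (2025) and Wang, Li and Zhang (2026) also need the total degree to grow at least as a power of $\log N$. For a two-block model with unknown layer types, Lei, Zhang and Zhu (2024) located the statistical threshold at total degree of constant order and gave evidence of a higher computational threshold. Sharp constants are known for community detection in one network (Mossel, Neeman and Sly, 2015, 2018; Massouli\'e, 2014) and in several networks of known types (Gong, Huang and Li, 2026). None of these models has pair effects.

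Community detection on a non-uniform base graph has been studied for grids (Abbe et al., 2018) and for Euclidean graphs with known locations (Abbe, Baccelli and Sankararaman, 2021). Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020) proved impossibility bounds on general known graphs. Closest in spirit is the work of Guruswami et al.\ (2023) on planted constraint satisfaction over an arbitrary hypergraph, which matches the random case up to logarithmic factors. Our main result matches it in the constant.

We make three contributions.

(1) Let $d$ be the average total degree, and let $\lambda_*$ be the Kesten--Stigum constant of Definition~\ref{def:lambda}, which does not involve $w$. Under Assumptions~\ref{as:1}--\ref{as:2}, with $d$ fixed and $o(N)$ layers, the condition $d\lambda_*>1$ suffices for every $w$. Each layer whose expected number of edges diverges is then classified correctly with high probability. The ratio $\rho_{\max}/\rho_{\min}$ is unrestricted. The estimator takes exponential time.

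(2) For symmetric two-block layers we prove a converse. When $\lambda_*\|w\|$ stays below one, the information that separates the hardest two groups is at most a constant times the number of repeated edges. An estimator that uses only those edges attains this order when they far outnumber the layers. In particular, the constant in (1) is optimal for these models.

(3) We give a polynomial-time method that recovers all the groups in denser networks, again without knowing $w$. For at most $N/\log N$ equally sparse layers with edge probability $p$, it needs $NpL\gg\log N$ and $Np\sqrt L\gg\sqrt{\log N}$, where $L$ is the number of layers. The latter is the scale at which Lei and Lin (2023) detect communities without pair effects.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

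\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$ and the Frobenius norm is $\|\cdot\|_F$. The entrywise product is $\circ$, the semidefinite order is $\succeq$, and $\nu H$ is the integral of $H$ under $\nu$. Limits are taken as $N\to\infty$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on quantities held fixed. We write $a\gg b$ if $b/a\to0$.

\section{Methodology}

\subsection{A Block Model with Pair Effects}

The global communities $c_1,\dots,c_N\in[K]$ are independent with law $\pi$. Layer $l\in[L]$ has an unknown group $g_l\in[M]$. Group $m$ has a symmetric kernel $B_m$ on $[K]^2$, normalized by $\sum_{a,b}\pi_a\pi_bB_m(a,b)=1$. Its local communities are the classes of equal rows of $B_m$. Given the communities, we observe independent counts
\begin{equation}\label{eq:model}
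\cA_{ijl}\sim\operatorname{Poisson}\bigl(w_{ij}\,\rho_l\,B_{g_l}(c_i,c_j)\bigr),\qquad i<j,\quad l\in[L].
\end{equation}
Each unit of a count is called an edge. The matrix $w$ is deterministic, symmetric and nonnegative, with zero diagonal. We fix the scale by $\sum_l\rho_l=1$. Both $w$ and $\rho$ are unknown and may change with $N$. Define
\[
d_i=\sum_jw_{ij},\qquad d=\frac1N\sum_id_i,\qquad R=\sum_{i<j}\min(w_{ij},w_{ij}^2).
\]
Layer $l$ has about $dN\rho_l/2$ edges. Up to constants, $R$ is the expected number of \emph{repeated edges}, meaning edges that share their pair with another edge of any layer.

The \emph{flat} choice $w_{ij}=d/(N-1)$ gives the Poisson form of SH-MMSBM. The squared Hellinger distance between Bernoulli and Poisson laws of mean $\mu$ is $O(\mu^2)$. Hence the binary and Poisson models are at total variation distance $o(1)$ whenever $\|w\|_F^2\sum_l\rho_l^2\to0$. This covers the flat model with bounded $d$ and $\rho_{\max}\to0$.

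Put $q_m^{(N)}=\sum_{l:g_l=m}\rho_l$ and $\bar B=\sum_mq_m^{(N)}B_m$. The Balassa ratio of the \emph{means} in \eqref{eq:model} is asymptotically $B_{g_l}/\bar B$, which is free of $w$ and $\rho$. The ratio of sparse \emph{counts} does not inherit this property. If the total of a pair is less than the reciprocal of every layer's share, the Balassa rule simply keeps its nonzero entries. Another correction is needed.

\subsection{Clustering by Validated Features}

We never estimate $w$. Given the communities, an edge from a layer of group $m$ falls on a pair drawn from
\begin{equation}\label{eq:nu}
\nu_m(\{i,j\})\ \propto\ w_{ij}B_m(c_i,c_j).
\end{equation}
Every function of the pair therefore has the same mean in all layers of one group. It suffices to find a function whose means differ between groups, and this can be checked on held-out data.

A \emph{sample} consists of $n$ observations $(l_k,\xi_k)$, where $l_k$ is a layer and $\xi_k$ is a mark. A \emph{feature} $H$ maps marks to $[-1,1]^J$, with $J$ fixed. Let $\wh n_l$ count the observations from layer $l$, and let $\bar H_l$ be their average feature, or zero if there are none. Let $b_-$ and $b_+$ be the smallest and largest entries of the kernels. Put $\beta=b_-\min_mq_m/(2b_+)$, where $q_m=\lim q_m^{(N)}$.

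\begin{definition}\label{def:pass}
A feature $H$ \emph{passes at level $\zeta$}, with centres $z_1,\dots,z_M$, if some $g'\in[M]^L$ satisfies the following conditions.
\begin{itemize}
\item[(i)] Each class of $g'$ contains at least $\beta n$ observations.
\item[(ii)] $\|z_m-z_{m'}\|_\infty\ge\zeta$ for all $m\ne m'$.
\item[(iii)] $\sum_l\wh n_l\|\bar H_l-z_{g'_l}\|_\infty\le\beta\zeta n/20$.
\end{itemize}
\end{definition}

To \emph{cluster with a list} $\cH$, choose a member that passes on a validation sample. Then compute its layer averages on a test sample and assign each layer to the nearest centre in the maximum norm. Our first list uses repeated edges.

\begin{algorithm}[Repeated edges]\label{al:1}
Order the edges on each pair at random and divide them into consecutive couples, discarding a leftover edge. A couple with layers $(l,l')$ is an observation from layer $l$ with mark $l'$. Send each couple to the validation or test sample by a fair coin. Cluster with the list of the $M^L$ features $l'\mapsto e_{g'_{l'}}$, where $g'\in[M]^L$ and $e_1,\dots,e_M$ is the standard basis. If none passes, return arbitrary labels.
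\end{algorithm}

The flat model has only $O(d^2)$ repeated edges, so we need a second list. It guesses the communities of a small fraction of the nodes and propagates them locally.

Fix $\eps>0$ and integers $t,n_0$. A \emph{guess} consists of labels $g'\in[M]^L$, a set of at most $3\eps N$ \emph{pinned} nodes, and a community for each pinned node. Explore the graph breadth-first from node $i$. A node is \emph{expanded}, meaning that all its edges are revealed, if it is unpinned and has depth less than $t$. Mark edges by their guessed groups and pinned nodes by their guessed communities. If the result is a tree with at most $n_0$ nodes, let $\tau_i$ be its rooted, marked isomorphism class. Otherwise set $\tau_i=*$.

The \emph{seeded list} contains the features
\[
H(\{i,j\})=h(\tau_i,\tau_j),\qquad i<j,
\]
for all guesses and all maps $h$ into $(\zeta\mathbb Z\cap[-1,1])^{\binom M2}$. The number of maps $h$ does not depend on $N$. Thus, for $\eps<1/3$,
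\begin{equation}\label{eq:list}
\log|\cH|\le L\log M+3\eps N\log\frac{eK}{3\eps}+O(1).
\end{equation}

\begin{algorithm}[Seeded search]\label{al:2}
Send each edge independently to a training, validation or test sample, with probabilities $1-2\delta$, $\delta$ and $\delta$. Build the seeded list from the training graph. Cluster with this list, taking the mark of an edge to be its pair. If no feature passes, run Algorithm~\ref{al:1} on the full data.
\end{algorithm}

\subsection{A Polynomial-Time Method}

In denser networks, a semidefinite program can replace the search. Alon and Naor (2006) give a polynomial-time algorithm that, for any real square matrix $S$, finds sign vectors $x,y$ for which $x^\top Sy$ is at least an absolute positive fraction of its maximum over sign vectors.

\begin{algorithm}[Repeated splitting]\label{al:3}
Divide the edges uniformly at random among $5M$ networks. Start with one class containing all layers and perform $M-1$ rounds. Each round uses five fresh networks, with layer adjacency matrices $A_l^0,\dots,A_l^4$, and treats each current class separately as follows.
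\begin{enumerate}
\item From the layers of the class in $A^0$, compute the edge shares $\wh\rho_l$ and the average degree $\wh d$. Let $D$ be diagonal, with $D_j$ equal to $\wh d$ plus the degree of $j$. Put $Y_l^k=A_l^k-\wh\rho_l\sum_{l'}A_{l'}^k$.
\item Apply the Alon--Naor algorithm to $S=\sum_lY_l^1D^{-1}Y_l^2$ to obtain $x,y$.
\item Call $l$ a pivot if $\wh\rho_l\ge(c_0/2)\sum_{l'}\wh\rho_{l'}^{\,2}$. Give each layer $l'$ the vector of scores
\[
\frac{z^\top Y_l^3D^{-1}Y_{l'}^4z}{\wh\rho_l\,\wh\rho_{l'}\,\wh dN},\qquad l\text{ a pivot},\quad z\in\{x,y\}.
\]
\item Join two layers if their vectors are within $\zeta$ in the maximum norm. Replace the class by the connected components.
\end{enumerate}
\end{algorithm}

Each algorithm has its own tuning constants. They may depend on $M$, $\pi$, the $B_m$, the $q_m$ and the constants in the hypotheses below. They do not otherwise depend on $w$ or $\rho$.

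\section{Theoretical Results}

\subsection{Assumptions and Propositions}

\begin{assumption}\label{as:1}
(1) The numbers $M\ge2$ and $K$, the law $\pi$ and the kernels are fixed. All $\pi_a$ are positive, $b_->0$, and the kernels are distinct. (2) $q_m^{(N)}\to q_m>0$ for every $m$. (3) $\max_id_i=o(dN)$.
\end{assumption}

Condition (3) allows hubs, isolated nodes and disconnected regions. Some such condition is necessary: if $w$ is supported on one pair, the layers differ only in scale.

\begin{assumption}\label{as:2}
$\sum_b\pi_bB_m(a,b)=1$ for all $a$ and $m$.
\end{assumption}

This is the usual equal-degree condition, under which expected degrees carry no information about communities. It holds for balanced planted partitions. Let the coordinates of $\phi:[K]\to\mathbb R^{K-1}$ be an orthonormal basis of the mean-zero functions in $L^2(\pi)$. Assumption~\ref{as:2} says that
\[
B_m(a,b)=1+\phi(a)^\top T_m\phi(b)
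\]
for symmetric matrices $T_m$. Fix an orthogonal decomposition $\mathbb R^{K-1}=\bigoplus_s\mathcal V_s$ into minimal subspaces invariant under all the $T_m$.

\begin{definition}\label{def:lambda}
Let $\lambda_s$ be the largest eigenvalue of $\Phi(X)=\sum_mq_mT_mXT_m$, acting on symmetric operators on $\mathcal V_s$. Define
\[
\lambda_{mm'}=\max\{\lambda_s:T_m\ne T_{m'}\text{ on }\mathcal V_s\},\qquad \lambda_*=\min_{m\ne m'}\lambda_{mm'}>0.
\]
\end{definition}

The inequality $d\lambda_s>1$ is the Kesten--Stigum condition for the flat model with \emph{known} layer groups, which is a labelled block model in the sense of Heimlicher, Lelarge and Massouli\'e (2012). Thus $d\lambda_*>1$ says that any two groups differ on a subspace where this condition holds.

In a \emph{two-block model}, $c_i=(\sigma_i^1,\dots,\sigma_i^r)$ is uniform on $\{\pm1\}^r$ and
\[
B_m(c_i,c_j)=1+\theta_m\sigma_i^{s(m)}\sigma_j^{s(m)},\qquad 0<|\theta_m|<1.
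\]
Any two groups then have either the same partition or independent partitions. In this case $\lambda_s=\sum_{m:s(m)=s}q_m\theta_m^2$ and $\lambda_{mm'}=\max(\lambda_{s(m)},\lambda_{s(m')})$.

We first show that validation is reliable. A sample has \emph{profile} $(\nu_m)$ if its observations are independent and
\[
\sum_k\bbP(l_k=l,\ \xi_k=\xi)=n_l\,\nu_{g_l}(\xi),\qquad n_l\ge(b_-/b_+)\,n\rho_l,
\]
for probability laws $\nu_m$ on the marks.

\begin{proposition}\label{pr:val}
Suppose Assumption~\ref{as:1} holds, and fix $\zeta\in(0,1)$. Let the validation sample have size $n\gg L$ and profile $(\nu_m)$. Let $\cH$ be a deterministic list with $\log|\cH|\le(\beta\zeta/160)^2n$. With probability $1-o(1)$:
\begin{itemize}
\item[(a)] whenever $H\in\cH$ passes, its centres can be ordered so that $\|z_m-\nu_mH\|_\infty\le\zeta/10$ for all $m$;
\item[(b)] every $H\in\cH$ with $\min_{m\ne m'}\|\nu_mH-\nu_{m'}H\|_\infty\ge\zeta$ passes.
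\end{itemize}
Let an independent test sample have size $n'$ and profile $(\nu'_m)$, with $\TV(\nu_m,\nu_m')\le\zeta/20$ for all $m$. Then centres as in (a) misclassify layer $l$ with probability at most $C\exp(-cn'\rho_l)$.
\end{proposition}

The signal condition is that, for fixed $\alpha\in(0,1)$ and $\bar d<\infty$,
\begin{equation}\label{eq:signal}
d\le\bar d,\qquad \max_{x\in[0,1]^N}\bigl(\lambda_*x^\top wx-\|x\|^2\bigr)\ge\alpha N.
\end{equation}
Taking $x=(1,\dots,1)^\top$ shows that the second inequality holds for every $w$ with $d\lambda_*\ge1+\alpha$.

\begin{proposition}\label{pr:seed}
Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:signal} hold. There is $\zeta>0$ such that, for every $\eps\in(0,1/3)$, there are $t$, $n_0$ and $\kappa>0$ with the following property. If $R\le\kappa N$, then with probability $1-o(1)$ the seeded list built from $\cA$ contains a feature with
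\[
\min_{m\ne m'}\|\nu_mH-\nu_{m'}H\|_\infty\ge\zeta,
\]
where $\nu_m$ is given by \eqref{eq:nu}.
\end{proposition}

The essential point is that $\zeta$ does not depend on $\eps$. By \eqref{eq:list}, the cost of the search can be made an arbitrarily small multiple of $N$ while the separation stays fixed. A small validation sample can then pay for the search, so nothing is lost in the threshold.

Amplification of a few revealed labels is known for the flat model (Kanade, Mossel and Schramm, 2016; Mossel and Xu, 2016), and validation on held-out edges appears in Hopkins and Steurer (2017). Our recursion is a matrix form of the conductance bound of Evans et al.\ (2000). We add a variational argument that bounds its output, after a bounded number of steps, uniformly over $w$. The role of the average degree recalls the Moore bound for irregular graphs (Alon, Hoory and Linial, 2002).

\subsection{Main Theorems}

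We say that an estimator $\wh g$ has \emph{effective sample size} $n$ if there are an event $\Omega$ of probability $1-o(1)$ and a random permutation $\Pi$ of $[M]$ such that
\[
\bbP\bigl(\Omega\cap\{\Pi(\wh g_l)\ne g_l\}\bigr)\le C\exp(-cn\rho_l)\qquad\text{for all }l\in[L].
\]
If $n\rho_{\min}\to\infty$, such an estimator is \emph{consistent}: its proportion of misclassified layers tends to zero in probability. If $n\rho_{\min}\gg\log L$, it recovers all the labels with probability $1-o(1)$.

\begin{theorem}[One bound for all pair effects]\label{th:main}
Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:signal} hold, and $L=o(N)$. With suitable tuning constants, Algorithm~\ref{al:2} has effective sample size $N$. In particular, this is true whenever $(1+\alpha)/\lambda_*\le d\le\bar d$.
\end{theorem}

The order of the exponent is optimal, since layer $l$ is empty with probability at least $\exp(-CN\rho_l)$. The bound for a layer involves only its own sparsity, so very sparse layers do not harm the others. The next theorem needs neither a lower bound on $d$ nor equal degrees.

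\begin{theorem}[Clustering by repeated edges]\label{th:rep}
Suppose Assumption~\ref{as:1} holds, $L=o(R)$, and $\max_i\sum_j\min(w_{ij},w_{ij}^2)=o(R)$. With a suitable $\zeta$, Algorithm~\ref{al:1} has effective sample size $R$.
\end{theorem}

Let $\bbP_g$ denote the law of $\cA$ under the labels $g$, with the communities integrated out.

\begin{theorem}[Converse]\label{th:low}
Consider a two-block model under Assumption~\ref{as:1}, with $\rho_{\max}\to0$. Suppose $\lambda_{mm'}\|w\|\le1-\alpha$ for some $m\ne m'$ and fixed $\alpha>0$. If $g$ and $g'$ differ only at layer $l$, with $g_l=m$ and $g'_l=m'$, then for large $N$
\[
\TV(\bbP_g,\bbP_{g'})^2\le CR\rho_l.
\]
\end{theorem}

In this regime a layer with $R\rho_l\to0$ cannot be assigned between the two groups, even if $w$, $\rho$ and all the other labels are known. Combining the three theorems gives the threshold.

\begin{corollary}[The flat model is least favourable]\label{co}
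Consider a two-block model satisfying Assumption~\ref{as:1}(1) and (3). Let the labels $g_l$ be independent with a fixed positive law $q$. Suppose $d>0$ is fixed, $\rho_{\max}\to0$ and $N\rho_{\min}\to\infty$.
\begin{itemize}
\item[(1)] If $d\lambda_*>1$, one estimator is consistent for every such $w$.
\item[(2)] Suppose $d\lambda_*<1$ and all the $d_i$ are equal. Consistent clustering is possible if $R\rho_{\min}\to\infty$, and impossible if $R=o(L)$. In particular, it is impossible for flat $w$.
\end{itemize}
\end{corollary}

For the polynomial-time method, put $\gamma_m=\sum_{l:g_l=m}\rho_l^2$ and $\gamma=\sum_m\gamma_m$.

\begin{theorem}[Exact recovery in polynomial time]\label{th:poly}
Suppose Assumption~\ref{as:1} holds, $\min_m\gamma_m\ge c_0\gamma$ for a fixed $c_0>0$, and
\[
\rho_{\min}\ge\frac{\log N}{N},\qquad d\gg\log N,\qquad d^2\gamma\gg\log N.
\]
With a suitable $\zeta$, Algorithm~\ref{al:3} returns the true layer groups with probability $1-o(1)$. Its running time is polynomial in $N$ and the number of edges.
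\end{theorem}

The balance of the $\gamma_m$ is also assumed by Wang, Li and Zhang (2026). For equally sparse layers with average edge probability $p$, the last condition reads $Np\sqrt L\gg\sqrt{\log N}$. Consider the flat two-block model with one partition and $\theta_1=-\theta_2=1/2$. Lei, Zhang and Zhu (2024) give low-degree evidence that even detection is hard there when $Np\sqrt L\le\frac12(\log N)^{-1.4}$. Theorem~\ref{th:poly} comes within logarithmic factors of that level for every admissible $w$. Flat models whose signal survives summation over layers can be clustered efficiently at lower density. The use of Grothendieck's inequality in sparse networks, which underlies step 2, follows Gu\'edon and Vershynin (2016).

\section{Examples}

Take a two-block model with $M$ equally likely groups, independent partitions and a common $\theta$, so that $\lambda_*=\theta^2/M$. Let $\rho_l\asymp1/L$ and $1\ll L\ll N$.

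\textbf{Example 1: trade within regions.} Divide the nodes into regions of size $k$, where $1\ll k\ll N$. Set $w_{ij}=d/(k-1)$ within regions and zero between them. Flipping a partition on one region leaves the law of the data unchanged. Hence every sign estimator satisfies $\E(N^{-1}\sum_i\wh\sigma_i\sigma_i^s)^2\le k/N$, and no community can be recovered. The layers can nevertheless be clustered once $d\theta^2>M$. Since $R\asymp N/k$, this threshold is sharp when $L\gg N/k$. When $L\ll N/k$, every $d>0$ suffices.

\textbf{Example 2: decay with distance.} Place the nodes on a discrete torus at unknown positions, and let $w_{ij}$ be any nonnegative function of the displacement. All the $d_i$ are equal. If $\max w_{ij}=o(L/N)$, then $R=o(L)$, and the threshold is exactly $d\theta^2=M$. It depends on neither the dimension nor the form of the decay.

\textbf{Example 3: unequal node sizes.} Let $w_{ij}=d_0\eta_i\eta_j/N$ for $i\ne j$. Suppose the $\eta_i\ge0$ are bounded, have average one, and satisfy $N^{-1}\sum_i\eta_i^2\to\mu_2$. Taking $x$ proportional to $\eta$ in \eqref{eq:signal} shows that $d_0\mu_2\theta^2>M$ suffices. Since $\|w\|\to d_0\mu_2$ and $R=O(1)$, Theorem~\ref{th:low} shows that this is sharp. Degree heterogeneity thus divides the threshold by $\mu_2\ge1$, as it does for a single network (Gulikers, Lelarge and Massouli\'e, 2018).

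\section{Conclusion}

Layer clustering requires neither a low-rank expected tensor nor recoverable communities. In two-block models, unknown pair effects satisfying Assumption~\ref{as:1} never raise the average degree that it needs. They can lower that degree by increasing the spectral radius of $w$ or by producing repeated edges.

Three limitations remain. For general kernels we prove only sufficiency, and with many communities the Kesten--Stigum bound is not the statistical threshold even for one network (Banks et al., 2016). The estimator that reaches the bound is not efficient, and we do not know whether an efficient one exists for every $w$ when $L$ is bounded. Finally, pair effects that depend on the communities are not covered.

\appendix
\section{Proofs}

Splitting a Poisson network at random gives networks that are independent given the communities. We also use the following fact. If symmetric weights $u_{ij}\ge0$ have zero diagonal and $\max_i\sum_ju_{ij}=o(\sum_{i,j}u_{ij})$, then
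\begin{equation}\label{eq:lln}
\frac{\sum_{i,j}u_{ij}\I(c_i=a,c_j=b)}{\sum_{i,j}u_{ij}}\longrightarrow\pi_a\pi_b\quad\text{in probability}.
\end{equation}
Indeed, the numerator has variance at most $C\sum_i(\sum_ju_{ij})^2$.

\subsection{Proof of Proposition~\ref{pr:val}}

Fix $H$, and put
\[
X_l=\wh n_l(\bar H_l-\nu_{g_l}H)=\sum_k\I(l_k=l)\{H(\xi_k)-\nu_{g_l}H\}.
\]
Each coordinate has mean zero and variance at most $4n_l$. Thus $\E\sum_l\|X_l\|_\infty\le2\sqrt{JLn}=o(n)$. Changing one observation changes this sum by at most $4$. By the bounded differences inequality, for large $N$,
\[
\bbP\Bigl(\sum_l\|X_l\|_\infty>\beta\zeta n/20\Bigr)\le\exp\{-2(\beta\zeta/160)^2n\}.
\]
So, with probability $1-o(1)$, the sum is at most $\beta\zeta n/20$ for all $H\in\cH$.

On this event, a passing feature satisfies $\sum_l\wh n_l\|\nu_{g_l}H-z_{g'_l}\|_\infty\le\beta\zeta n/10$. By (i), each centre is within $\zeta/10$ of some $\nu_mH$. By (ii), different centres correspond to different $m$. This proves (a). For (b), take $g'=g$ and $z_m=\nu_mH$. Conditions (ii) and (iii) hold. Each group has expected count at least $(2-o(1))\beta n$, so (i) holds with probability $1-o(1)$.

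In the test sample, $\|\nu'_mH-z_m\|_\infty\le\zeta/5$. Layer $l$ is therefore classified correctly if $\|\bar H_l-\nu'_{g_l}H\|_\infty\le\zeta/5$. With primes denoting test quantities, this holds when $\wh n_l'\ge n_l'/2$ and $\|X_l'\|_\infty\le\zeta n_l'/10$. By Bernstein's inequality, these conditions fail with probability at most $C\exp(-cn_l')$. \qed

\subsection{Proof of Theorem~\ref{th:rep}}

If $X$ is Poisson with mean $\mu$, then $\lfloor X/2\rfloor$ has mean $\asymp\min(\mu,\mu^2)$ and variance $\lesssim\min(\mu,\mu^2)$. Apply \eqref{eq:lln} with $u_{ij}=\min(w_{ij},w_{ij}^2)$, and then Chebyshev's inequality. Since $R\to\infty$, with probability $1-o(1)$ each unordered pair of communities carries $\asymp R$ couples. Consequently both samples have size $\asymp R$, and their frequencies of community pairs are bounded below and differ by $o(1)$.

Condition on the communities, the pair totals and the coins. The layers of the edges on a pair of type $\{a,b\}$ are independent, with law $\rho_ly_{g_l}(a,b)$, where $y_m=B_m/\bar B$. Let $\omega$ be the type frequencies in the validation sample. Then
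\[
\sum_k\bbP(l_k=l,\xi_k=l')=n\rho_l\rho_{l'}G_{g_lg_{l'}},\qquad G_{mm'}=\sum_{a\le b}\omega(a,b)y_m(a,b)y_{m'}(a,b).
\]
The sample thus has profile $\nu_m(l')\propto\rho_{l'}G_{mg_{l'}}$. The test profile differs from it by $o(1)$.

For the feature $H(l')=e_{g_{l'}}$, the probability vector $\nu_mH$ is proportional to $(q_k^{(N)}G_{mk})_{k\in[M]}$. Distinct normalized kernels are not proportional, so $G_{mm}G_{m'm'}>G_{mm'}^2$ by the strict Cauchy--Schwarz inequality. Hence $\nu_mH\ne\nu_{m'}H$. The pair $(\omega,q^{(N)})$ stays in a compact set of positive vectors, so the separation is at least a constant $\zeta$. Finally $L\log M=o(n)$, and Proposition~\ref{pr:val} applies. \qed

\subsection{Amplification on Trees}

Fix a set of nodes, called hubs. The \emph{ideal tree} of height $t$ from $i$ is defined as follows. Every vertex has a location in $[N]$ and a community. The root has location $i$ and a community drawn from $\pi$. A vertex located at a hub is pinned, and any other vertex is pinned independently with probability $\eps$. An unpinned vertex of depth less than $t$, location $j$ and community $a$ has an independent
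\[
\operatorname{Poisson}\bigl(w_{jk}\,q_m\,\pi_bB_m(a,b)\bigr)
\]
number of children with location $k$, edge mark $m$ and community $b$.

Let $\tau$ record the shape of the tree, the edge marks, the pinned vertices and their communities. Define $v(\tau)=\E[\phi(c_{\rm root})\mid\tau]$. By Assumption~\ref{as:2}, given the shape, marks, pins and locations, the communities form a Markov chain on the tree with transitions $\pi_bB_m(a,b)$. Thus \emph{the function $v$ does not depend on $w$ or $i$}, and revealing the locations does not change this conditional expectation. Put
\[
\Sigma_i^{(t)}=\E[vv^\top]=\E[v\,\phi(c_{\rm root})^\top].
\]
With $f(u)=u/(1+u)$, define
\[
\Theta(x)_i=\eps+(1-\eps)f\bigl(\lambda_*(wx)_i\bigr),\qquad x^{(0)}=\Theta(0),\qquad x^{(t+1)}=\Theta(x^{(t)}).
\]

\begin{lemma}\label{le:tree}
For $m\ne m'$, let $\Delta=T_m-T_{m'}$. There is $c>0$, depending only on $\pi$, $q$ and the kernels, such that
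\[
\tr(\Sigma_i^{(t)}\Delta\Sigma_j^{(t)}\Delta)\ge c\,x_i^{(t)}x_j^{(t)}\qquad\text{for all }i,j,t.
\]
\end{lemma}

\begin{proof}
Choose $s$ with $\lambda_s\ge\lambda_*$ and $\Delta\ne0$ on $\mathcal V_s$. The map $\Phi$ is self-adjoint and preserves the semidefinite cone. Hence $\tr(|X|\Phi(|X|))\ge\tr(X\Phi(X))$, and there is $\Gamma\succeq0$ on $\mathcal V_s$ with $\Phi(\Gamma)=\lambda_s\Gamma$ and $\|\Gamma\|=1$. If $\Gamma z=0$ for some $z\in\mathcal V_s$, then $\sum_kq_k(T_kz)^\top\Gamma(T_kz)=0$. So the kernel of $\Gamma$ is invariant under every $T_k$, and minimality makes $\Gamma$ positive definite on $\mathcal V_s$. Extend $\Gamma$ by zero. Then $c=\tr(\Gamma\Delta\Gamma\Delta)>0$.

The form $\tr(X\Delta Y\Delta)$ is monotone in each semidefinite argument. It therefore suffices to prove that $\Sigma_i^{(t)}\succeq x_i^{(t)}\Gamma$. A pinned root contributes the identity, so this holds for hubs and for $t=0$.

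Assume the claim at height $t$, and omit that superscript. For a tree from $j$, put $y=x_j\Gamma\Sigma_j^+v$, where $+$ denotes the pseudoinverse. Since $x_j\Gamma\preceq\Sigma_j$,
\[
\E y=0,\qquad\E[y\,\phi(c_{\rm root})^\top]=x_j\Gamma,\qquad\E[yy^\top]\preceq x_j\Gamma.
\]
Now condition a tree of height $t+1$ from a non-hub $i$ on having an unpinned root. Let $Z$ be the sum of $T_ky$ over the children of the root, where $k$ is the edge mark and $y$ is computed from the child's subtree. Put $u=\lambda_s(wx)_i$. Given that the root has community $a$, the sum $Z$ is compound Poisson with mean
\[
\sum_{j,k}w_{ij}q_k\,T_k(x_j\Gamma)T_k\phi(a)=u\Gamma\phi(a).
\]
Its conditional covariance, averaged over $a\sim\pi$, is at most $\sum_{j,k}w_{ij}q_kT_k(x_j\Gamma)T_k=u\Gamma$. Since $Z$ is a function of $\tau$ and the locations,
\[
\E[Zv^\top]=u\Gamma,\qquad\E[ZZ^\top]\preceq u\Gamma+u^2\Gamma^2\preceq u(1+u)\Gamma.
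\]
The second moment matrix of $v-Z/(1+u)$ is semidefinite, which gives $\E[vv^\top]\succeq f(u)\Gamma$. Averaging over the pinning of the root and using $\lambda_s\ge\lambda_*$ completes the induction.
\end{proof}

\begin{lemma}\label{le:var}
If \eqref{eq:signal} holds and $t\ge1/\eps$, then $\lambda_*\,x^{(t)\top}wx^{(t)}\ge\alpha^3N/128$.
\end{lemma}

\begin{proof}
On $[0,1)^N$, consider
\[
\Psi(x)=\frac{\lambda_*}2x^\top wx+\sum_i\{x_i+\log(1-x_i)\}.
\]
This function tends to $-\infty$ as any coordinate tends to one, so it has a maximizer $x^*$. Let $x$ attain the maximum in \eqref{eq:signal}. Since $u+\log(1-u)\ge-u^2/2-u^3$ on $[0,1/2]$,
\[
\frac{\lambda_*}2x^{*\top}wx^*\ge\Psi(x^*)\ge\Psi(\alpha x/4)\ge\frac{\alpha^3N}{64}.
\]
If $x_i^*>0$, stationarity gives $x_i^*=f(\lambda_*(wx^*)_i)$. Hence $\Theta(x^*)\ge x^*$ coordinatewise. The map $\Theta$ is increasing and concave, and $\Theta(0)\ge\eps x^*$. For $a\in[0,1]$, it follows that
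\[
\Theta(ax^*)\ge a\Theta(x^*)+(1-a)\Theta(0)\ge\{a+(1-a)\eps\}x^*.
\]
By induction, $x^{(t)}\ge\{1-(1-\eps)^{t+1}\}x^*$. For $t\ge1/\eps$ this is at least $x^*/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:seed}}

Take $t=\lceil1/\eps\rceil$. Call $i$ a hub if $d_i>\bar d/\eps$. There are at most $\eps N$ hubs. Pin them all, and pin each other node independently with probability $\eps$. With probability $1-o(1)$, this set, its true communities and the true $g$ form one of the guesses. Let $\tau_i$ be the resulting neighbourhoods, and set $v(*)=0$. Fix $m\ne m'$, put $\Delta=T_m-T_{m'}$, and define
\[
Q=\sum_{i<j}w_{ij}\,\{v(\tau_i)^\top\Delta v(\tau_j)\}\,\{\phi(c_i)^\top\Delta\phi(c_j)\}.
\]
Both factors in braces are at most $b_+$ in absolute value. We show that $Q\ge c_1N$ with probability $1-o(1)$, where $c_1$ does not depend on $\eps$. In Steps 1--3, $C$ may depend on $\eps$ but not on $n_0$ or $\kappa$.

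\emph{Step 1: concentration.} Put an independent $\operatorname{Poisson}(b_+w_{jk})$ number of candidate edges on each pair. Give each candidate a layer drawn from $\rho$, and a uniform variable used to retain it with probability $B_{g_l}(c_j,c_k)/b_+$. The retained edges have law \eqref{eq:model}. Then $Q$ is a function of independent variables attached to nodes and to pairs.

Let $S_k$ count the non-hubs joined to $k$ by a candidate path of length at most $t$ whose nodes, other than $k$, are non-hubs. Comparison with a Poisson branching process gives $\E S_k^2\le C(1+d_k)^2$. The neighbourhood of a hub consists only of itself. Resampling the community and pinning coin of $k$ therefore changes $Q$ by at most $C(d_k+S_k)$.

Resampling a pair $\{j,k\}$ has no effect unless the old or new version contains a candidate. This has probability at most $2b_+w_{jk}$. An exploration examines the pair only after reaching an unpinned endpoint without using the pair. So the change in $Q$ is at most $C$ times the sum of the counts $S$ at the non-hub endpoints, computed with the pair removed. This bound is independent of the pair and has bounded second moment. The Efron--Stein inequality gives
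\[
\operatorname{Var}Q\le C\sum_k(1+d_k)^2+C\sum_{j<k}w_{jk}=o(N^2).
\]

\emph{Step 2: removal of heavy pairs.} Let $\kappa<1$. Obtain $w^-$ by setting to zero all entries greater than $\sqrt\kappa$, and keep the same hubs. The deleted pairs have total weight at most $R/\sqrt\kappa\le\sqrt\kappa N$. By the bound in Step 1, deleting one pair from both the graph and the sum changes $\E Q$ by at most $Cw_{jk}$. Replacing $w$ by $w^-$ thus changes $\E Q$ by at most $C\sqrt\kappa N$. For small $\kappa$, the matrix $w^-$ satisfies \eqref{eq:signal} with $\alpha/2$.

\emph{Step 3: comparison with ideal trees.} Work with $w^-$ and fix $i\ne j$. Call a pair of independent ideal trees from $i$ and $j$ \emph{good} if each has at most $n_0$ vertices and all their locations are distinct. Their expected sizes are at most $C$. An expanded vertex has a child at a given location with probability at most $\sqrt\kappa$. It has two children at a common location with probability at most $\sqrt\kappa\,\bar d/\eps$. Expanding the vertices one at a time shows that the pair is good except with probability $C/n_0+Cn_0^2\sqrt\kappa$.

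Fix a good outcome, including its locations and all its communities. Its ideal probability is the product of
\begin{itemize}
\item the probability $\pi_a$ of the community and the probability of the pinning status, for each vertex;
\item a factor $w^-_{kk'}q_{m''}B_{m''}(c_k,c_{k'})$ for each edge $\{k,k'\}$ with mark $m''$;
\item the factor $\exp(-\sum_{k\text{ expanded}}\sum_{k'}w^-_{kk'})$.
\end{itemize}
In the graph, consider the event that these nodes have the same communities and statuses, and that the expanded nodes have exactly the prescribed edges. Its probability is the same product, with $q^{(N)}$ in place of $q$ and with the last factor replaced by
\[
\E\exp\Bigl(-\sum w^-_{kk'}\bar B(c_k,c_{k'})\Bigr).
\]
Here the sum runs over pairs with an expanded endpoint, and the expectation is over the communities outside the two trees. By Jensen's inequality and Assumption~\ref{as:2}, this factor is at least the ideal one times $\exp(-4b_+n_0^2\sqrt\kappa)$. Distinct good outcomes give disjoint events. The two explorations can therefore be coupled with a good pair of ideal trees, except with probability $C/n_0+Cn_0^2\sqrt\kappa+o(1)$, uniformly in $i,j$.

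For independent ideal trees, the product of the two braces in $Q$ has mean $\tr(\Sigma_i^{(t)}\Delta\Sigma_j^{(t)}\Delta)$. Applying Lemmas~\ref{le:tree} and \ref{le:var} to $w^-$, we obtain for the original $w$
\[
\E Q\ge3c_1N-CN\{1/n_0+n_0^2\sqrt\kappa+o(1)\},
\]
with $c_1>0$ independent of $\eps$. Choose $n_0$ large and then $\kappa$ small, so that $\E Q\ge2c_1N$ for large $N$. By Step 1, $Q\ge c_1N$ with probability $1-o(1)$.

\emph{Step 4: the feature.} Let the $(m,m')$ coordinate of $H(\{i,j\})$ be $v(\tau_i)^\top\Delta v(\tau_j)/b_+$. By \eqref{eq:lln}, each normalizing sum in \eqref{eq:nu} is $(1+o_P(1))dN/2$. Since $B_m-B_{m'}=\phi^\top\Delta\phi$, this coordinate of $\nu_mH-\nu_{m'}H$ equals $2Q/(b_+dN)+o_P(1)$. With probability $1-o(1)$ it exceeds $3\zeta$ for all $m<m'$, where $\zeta=c_1/(3b_+\bar d)$. Rounding $H$ toward zero to a multiple of $\zeta$ leaves a separation of at least $\zeta$. \qed

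\subsection{Proof of Theorem~\ref{th:main}}

Condition \eqref{eq:signal} implies $\alpha/\lambda_*\le d\le\bar d$. Choose $\delta$ so small that $(1-2\delta)w$ satisfies \eqref{eq:signal} with $\alpha/2$. Let $\zeta$ be given by Proposition~\ref{pr:seed} for this matrix. Rescaling $w$ does not change the laws \eqref{eq:nu}.

Condition on the communities, the training graph and the sizes of the other two samples. With probability $1-o(1)$, these sizes are $\asymp N$. The edges of each sample, taken in random order, are independent, and both samples have profile \eqref{eq:nu}. The seeded list is now deterministic. By \eqref{eq:list} and $L=o(N)$, a small enough $\eps$ makes it short enough for Proposition~\ref{pr:val}. Fix this $\eps$, and take $t,n_0,\kappa$ from Proposition~\ref{pr:seed}.

Whenever a feature passes, Proposition~\ref{pr:val} gives the required error bound, whatever the value of $R$. If $R\le\kappa N$, some feature passes with probability $1-o(1)$, by Propositions~\ref{pr:seed} and \ref{pr:val}(b). If $R>\kappa N$, the hypotheses of Theorem~\ref{th:rep} hold, so the fallback also has effective sample size $N$. In that case we intersect the two good events and add the two error bounds. \qed

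\subsection{Proofs of Theorem~\ref{th:low} and Corollary~\ref{co}}

Let $\bbP_0$ be the law obtained by replacing the kernel of layer $l$ by the constant one. It is the same for $g$ and $g'$. By Pinsker's inequality and the triangle inequality, it suffices to prove $\KL(\bbP_g\|\bbP_0)\le CR\rho_l$, since the same argument applies to $g'$.

Put $s=s(m)$. Layers that use other partitions are independent of the rest and can be ignored. Let $Y$ collect the layers other than $l$ that use $\sigma^s$. Given $\sigma^s$, let $X_1,\dots,X_k$ be independent copies of layer $l$. Let $\bbP^{(k)}$ be the law of $(Y,X_1,\dots,X_k)$, and let $\bbQ$ be its law when all kernels equal one. The chain rule and convexity of relative entropy give
\[
\KL(\bbP^{(k)}\|\bbQ)\ge\sum_{j\le k}\E\KL(\bbP_{X_j\mid Y,X_1,\dots,X_{j-1}}\|\bbQ_{X_j})\ge k\,\E\KL(\bbP_{X_1\mid Y}\|\bbQ_{X_1})=k\KL(\bbP_g\|\bbP_0).
\]
We bound the left side by a second moment, as Mossel, Neeman and Sly (2015) do in the flat case. For independent uniform signs $\xi_i$, the Poisson likelihood gives
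\[
\KL(\bbP^{(k)}\|\bbQ)\le\log\E_{\bbQ}\Bigl(\frac{d\bbP^{(k)}}{d\bbQ}\Bigr)^2=\log\E\exp\Bigl(u\sum_{i<j}w_{ij}\xi_i\xi_j\Bigr),
\]
where $u=\lambda_s+o(1)+(k-1)\rho_l\theta_m^2$. Take $k=\lceil\alpha\lambda_s/(2\rho_l)\rceil$. For large $N$,
\[
u\|w\|\le(1-\alpha)(1+\alpha/2)+o(1)\le1-\alpha/2.
\]
The exponential has nonnegative Taylor coefficients in the $\xi_i$. Replacing the signs by standard Gaussians can therefore only increase its mean. Since $\tr w=0$, we obtain
\[
k\KL(\bbP_g\|\bbP_0)\le-\tfrac12\log\det(I-uw)\le C\|w\|_F^2.
\]
The entries of $w$ are at most $\|w\|\le1/\lambda_s$, so $\|w\|_F^2\le CR$. This proves the theorem.

For the corollary, $\rho_{\max}\to0$ gives $q^{(N)}\to q$ in probability, so we may condition on typical labels. Since $\rho_{\min}\le1/L$, the two positive statements follow from Theorems~\ref{th:main} and \ref{th:rep}.

In (2), equal row sums give $\|w\|=d$. Choose $m,m'$ with $\lambda_{mm'}=\lambda_*$. By Theorem~\ref{th:low} and the Cauchy--Schwarz inequality, the total variation distance averaged over $l$ is at most $C\sqrt{R/L}+o(1)$, which tends to zero if $R=o(L)$. Pick two distinct layers $l,l'$ at random and reveal all labels except $g_l$. Any rule for deciding whether $g_l=g_{l'}$ then errs with probability at least $q_m\min(q_m,q_{m'})-o(1)$. A consistent estimator would give a rule with error $o(1)$. Finally, flat $w$ has $R\le d^2$, while $L\to\infty$. \qed

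\subsection{Proof of Theorem~\ref{th:poly}}

It suffices to analyse one round on a fixed union of groups. There are boundedly many such unions, and each round uses fresh networks. We show that, with probability $1-o(1)$, the round separates no group and splits the union if it contains at least two groups. Restricting to the union and renormalizing $\rho$ and $w$ changes only constants. We keep the same notation, with $w$ now the weight matrix of each of the five networks.

Condition on communities for which \eqref{eq:lln} holds with $u=w$. We have $L\le N$, $d\gg\log N$ and $dN\rho_{\min}\gg\log N$. Poisson tail bounds give, with probability $1-o(1)$,
\[
\wh d/d\to1,\qquad\max_l|\wh\rho_l/\rho_l-1|\to0,\qquad D_j\asymp d_j+d\quad\text{for all }j.
\]
Condition on such an $A^0$. Define
\[
V_m=\bigl(B_m(c_i,c_j)-\bar B(c_i,c_j)\bigr)_{i,j},\qquad\mu_m(x)=(dN)^{-1/2}D^{-1/2}(w\circ V_m)x.
\]
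Then $\E Y_l^k=\rho_l\,w\circ(V_{g_l}+o(1))$, with a uniform entrywise error. For $k\in\{1,3\}$, uniformly over $l,l'$ and $x,y\in[-1,1]^N$,
\begin{equation}\label{eq:mean}
\E\bigl[x^\top Y_l^kD^{-1}Y_{l'}^{k+1}y\bigr]=\rho_l\rho_{l'}dN\bigl\{\langle\mu_{g_l}(x),\mu_{g_{l'}}(y)\rangle+o(1)\bigr\}.
\end{equation}

With probability $1-o(1)$, in networks $1$ and $3$, every node $j$ has total degree at most $CD_j$ and degree at most $C(\rho_lD_j+\log N)$ in layer $l$. Also, every layer $l$ has at most $C\rho_ldN$ edges. On this event, for all $x\in[-1,1]^N$,
\begin{equation}\label{eq:bounds}
\|D^{-1}Y_l^kx\|_\infty\le C(\rho_l+d^{-1}\log N),\qquad\|Y_l^kx\|_1\le C\rho_ldN.
\end{equation}
The same bounds hold for $\E Y_l^k$, without the logarithmic term.

We use Bernstein's inequality in the following form. Let $X=\sum_ea_eP_e$, with independent Poisson variables $P_e$, $|a_e|\le b$ and $\sum_e|a_e|\E P_e\le\Lambda$. For $\eta\in(0,1]$,
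\begin{equation}\label{eq:bern}
\bbP(|X-\E X|>\eta\Lambda)\le2\exp\{-\eta^2\Lambda/(3b)\}.
\end{equation}

\emph{The sign vectors.} Fix $x,y\in\{\pm1\}^N$, and put $u_l=D^{-1}Y_l^1x$. Then
\[
x^\top Sy=\sum_{l'}\Bigl(u_{l'}-\sum_l\wh\rho_lu_l\Bigr)^{\!\top}A_{l'}^2\,y.
\]
Given network $1$, this is linear in network $2$. By \eqref{eq:bounds}, inequality \eqref{eq:bern} applies with $b=C(\sqrt\gamma+d^{-1}\log N)$ and $\Lambda=C\gamma dN$. The conditional mean is linear in network $1$, and the same $b$ and $\Lambda$ apply to it. Moreover,
\[
\Lambda/b\gtrsim N\min\{d\sqrt\gamma,\ d^2\gamma/\log N\}\gg N.
\]
A union bound over the $4^N$ choices, followed by bilinearity, shows that with probability $1-o(1)$,
\[
x^\top Sy=dN\Bigl\{\sum_m\gamma_m\langle\mu_m(x),\mu_m(y)\rangle+o(\gamma)\Bigr\}\qquad\text{for all }x,y\in[-1,1]^N.
\]

Suppose that at least two groups are present. Then some $|B_m(a,a')-\bar B(a,a')|$ is bounded below. Let $u$ and $x$ be the indicators of communities $a$ and $a'$. By \eqref{eq:lln}, $|u^\top(w\circ V_m)x|\gtrsim dN$, while $u^\top Du\lesssim dN$. The Cauchy--Schwarz inequality gives $\|\mu_m(x)\|\gtrsim1$. Since $\gamma_m\ge c_0\gamma$, the maximum of $x^\top Sy$ over sign vectors is $\gtrsim\gamma dN$. Hence one of the two vectors returned in step 2, say $z_*$, satisfies $\|\mu_{m_*}(z_*)\|^2\ge c_2$ for some group $m_*$ and some constant $c_2>0$.

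\emph{The scores.} Condition on networks $1$ and $2$. Each group contains a layer with $\rho_l\ge\gamma_m\ge c_0\gamma$, and hence a pivot. Every pivot has $\rho_l\gtrsim\gamma$. Fix a pivot $l$, a layer $l'$ and one of the two returned vectors $z$.

Given network $3$, apply \eqref{eq:bern} to the numerator of the score, with $b=C(\rho_l+d^{-1}\log N)$ and $\Lambda=C\rho_l\rho_{l'}dN$. Here
\[
\Lambda/b\gtrsim N\rho_{l'}\min\{d,\ d^2\gamma/\log N\}\gg\log N.
\]
The conditional mean is linear in network $3$. For it we may take the same $\Lambda$ and $b=C\rho_{l'}$, so that $\Lambda/b\gtrsim\rho_ldN\gg\log N$. By a union bound and \eqref{eq:mean}, with probability $1-o(1)$ every score equals
\[
\langle\mu_{g_l}(z),\mu_{g_{l'}}(z)\rangle+o(1).
\]
Layers of the same group are therefore joined in step 4.

If at least two groups are present, consider the score for $z_*$ and a pivot in group $m_*$. It is at least $c_2-o(1)$ on group $m_*$. Since $\sum_mq_m^{(N)}\mu_m(z_*)=0$, it is at most $o(1)$ on some other group. Take $\zeta=c_2/(2M)$, using the smallest $c_2$ over all unions. Within one connected component, a score varies by at most $(M-1)\zeta+o(1)$, so there are at least two components. After $M-1$ rounds, every class is a single group. \qed

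\begin{thebibliography}{99}\small
\bibitem{abs} Abbe, E., Baccelli, F. and Sankararaman, A. (2021). Community detection on Euclidean random graphs. \emph{Information and Inference}. arXiv:1706.09942.
\bibitem{ab} Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}.
\bibitem{ammss} Abbe, E., Massouli\'e, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. \emph{Mathematical Statistics and Learning}.
\bibitem{ahl} Alon, N., Hoory, S. and Linial, N. (2002). The Moore bound for irregular graphs. \emph{Graphs and Combinatorics}.
\bibitem{an} Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}.
\bibitem{ba} Balassa, B. (1965). Trade liberalisation and ``revealed'' comparative advantage. \emph{The Manchester School}.
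\bibitem{bmnn} Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}. arXiv:1607.01760.
\bibitem{ekps} Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability}.
\bibitem{ghl} Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\bibitem{gv} Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields}.
\bibitem{glm} Gulikers, L., Lelarge, M. and Massouli\'e, L. (2018). An impossibility result for reconstruction in the degree-corrected stochastic block model. \emph{Annals of Applied Probability}.
\bibitem{ghkm} Guruswami, V., Hsieh, J.-T., Kothari, P. K. and Manohar, P. (2023). Efficient algorithms for semirandom planted CSPs at the refutation threshold. arXiv:2309.16897.
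\bibitem{hlm} Heimlicher, S., Lelarge, M. and Massouli\'e, L. (2012). Community detection in the labelled stochastic block model. arXiv:1209.2910.
\bibitem{hs} Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.
\bibitem{jllx} Jing, B.-Y., Li, T., Lyu, Z. and Xia, D. (2021). Community detection on mixture multilayer networks via regularized tensor decomposition. \emph{Annals of Statistics}.
\bibitem{kms} Kanade, V., Mossel, E. and Schramm, T. (2016). Global and local information in clustering labeled block models. \emph{IEEE Transactions on Information Theory}.
\bibitem{ll} Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{Journal of the American Statistical Association}.
\bibitem{lzz} Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. \emph{Annals of Statistics}. arXiv:2311.07773.
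\bibitem{llx} Lyu, Z., Li, T. and Xia, D. (2023). Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.
\bibitem{ma} Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
\bibitem{mns1} Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields}.
\bibitem{mns2} Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica}.
\bibitem{mx} Mossel, E. and Xu, J. (2016). Local algorithms for block models with side information. \emph{ITCS}.
\bibitem{pe} Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.
\bibitem{pw} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}.
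\bibitem{sstm} Stanley, N., Shai, S., Taylor, D. and Mucha, P. J. (2016). Clustering network layers with the strata multilayer stochastic block model. \emph{IEEE Transactions on Network Science and Engineering}.
\bibitem{wlz} Wang, X., Li, G. and Zhang, W. (2026). Sparsity-corrected tensor clustering for multi-layer networks. arXiv:2610.22859.
\end{thebibliography}

\end{document}
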